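# The Exact Price of Cross-Fitting for Average Treatment Effects in Proportional Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dimension is proportional to the sample size, the cross-fit augmented inverse probability weighting (AIPW) estimator has an inflated variance. Jiang, Mukherjee, Sen and Sur computed this variance in a linear–logistic model with isotropic Gaussian covariates, and asked whether some cross-fit version of AIPW is optimal. In their model, we study all estimators that average held-out scores over $K$ equal folds, with arbitrary scores and learners.

When the propensity score is known, we find the exact asymptotic minimax risk of this class at every aspect ratio and every positive signal bound. It exceeds the unrestricted minimax risk for each fixed $K$, but the excess is exponentially small in $K$. Its size is governed by the time needed to collect each of $K$ coupons twice. When the propensity score is unknown, $p/n\to\kappa<1/2$, and the signal bound tends to infinity, we determine the excess up to a factor that does not depend on $K$. In that limit, $K$-fold cross-fitting has finite risk if and only if $\kappa<(1-1/K)/2$. Finally, for three-split AIPW with learners having bounded fourth moments, a normalized mean squared error bound for the conditional average effect that is free of the signal strength requires $\kappa<1/6$. This is the range of the existing central limit theorem.

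## 1. Introduction

Cross-fitting is the usual way to combine flexible prediction methods with causal effect estimation. The statistician divides the sample into folds, scores each observation using functions learned on the other folds, and averages the scores. If the nuisance functions can be learned accurately enough, this costs nothing to first order [3, 4].

The situation changes when $p/n\to\kappa>0$ and the signals are dense, since the nuisance functions cannot then be estimated consistently. Jiang, Mukherjee, Sen and Sur [1, 2] analyzed a three-split AIPW estimator $\hat\tau_{\rm cf}$ of the average treatment effect (ATE) $\tau$ in this regime. With equal folds, least squares outcome fits, a logistic propensity fit and $\kappa<1/6$, they proved that

$$\sqrt n(\hat\tau_{\rm cf}-\tau)\xrightarrow{d}\mathcal N\Big(0,\ (\sigma_0^2+\sigma_1^2)f+\lim\operatorname{Var}\{x^\top(\beta^{(1)}-\beta^{(0)})\}\Big).\tag{1}$$

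The factor $f$ does not depend on the outcome coefficients, and it can be far larger than its classical value. Section 6 of [1] asks whether some cross-fit version of AIPW has the optimal variance.

One may try to reduce $f$ by changing the tuning, the learners, the score or the number of folds. We determine how far all such changes can go.

### 1.1. Our contributions

1. For a known propensity score, we compute the minimax risk over all $K$-fold cross-fit estimators (Theorem 3.1). The lower bound needs no stability, consistency or moment assumption on the learners.

2. We show that the relative loss is positive for every $K$ and has order $\sqrt K\rho^K$, with an explicit $\rho<1$ (Theorem 3.2). One might expect a loss of order $1/K$, since each fit omits that fraction of the data. Our construction avoids this loss.

3. For an unknown propensity score and $\kappa<1/2$, we obtain the same loss up to a constant factor, in the limit of large signal bounds (Theorem 3.3). In this minimax sense, the answer to the question in [1] is negative for any fixed number of folds.

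4. Under a moment condition, we bound from below the mean squared error analogue of $f$ for three-split AIPW with arbitrary learners (Theorem 3.4). The bound is infinite for $\kappa\ge1/6$.

**Organization.** Section 2 gives the setting and earlier work, and Section 3 states the results. Section 4 explains the proof ideas, and Section 5 discusses what remains open. The appendices contain the full proofs.

### 1.2. Notation

We write $\mathbb E_n$ for the sample average and $[K]=\{1,\dots,K\}$. Constants $C$ do not depend on $n$.

## 2. Setup

We observe $n$ i.i.d. triples $Z_i=(y_i,A_i,x_i)$ with

$$x_i\sim\mathcal N(0,I_p),\qquad A_i\mid x_i\sim{\rm Ber}\big(\pi(x_i)\big),\qquad y_i=\alpha^{(A_i)}+x_i^\top\beta^{(A_i)}+\epsilon_i^{(A_i)}.$$

Here $\pi(x)=(1+e^{-x^\top\beta})^{-1}$. The errors $\epsilon_i^{(a)}\sim\mathcal N(0,\sigma_a^2)$ are independent of everything else, with $\sigma_a>0$ fixed. This is the model of [1], with the covariates multiplied by $\sqrt n$. We assume $p/n\to\kappa\in(0,\infty)$. For fixed $\gamma\geq0$ and a signal-to-noise bound $r>0$, the parameter set is

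$$\Theta_r=\big\{\|\beta\|=\gamma,\quad |\alpha^{(a)}|\le1,\quad \|\beta^{(a)}\|^2\le r\sigma_a^2\ \text{ for }a=0,1\big\}.$$

We treat two targets together:

$$\tau_\omega=\alpha^{(1)}-\alpha^{(0)}+\omega\,\mathbb E_n[x]^\top(\beta^{(1)}-\beta^{(0)}),\qquad\omega\in\{0,1\}.$$

Thus $\tau_0$ is the ATE, and $\tau_1$ is the average effect conditional on the observed covariates. The second target isolates $f$. Indeed, with least squares outcome fits, $\hat\tau_{\rm cf}-\tau_1$ does not depend on the outcome coefficients. Taking $\beta^{(0)}=\beta^{(1)}$ in (1) shows that its limiting variance, on the $\sqrt n$ scale, is $(\sigma_0^2+\sigma_1^2)f$.

Fix a partition of the sample into $K\ge2$ folds $S_1,\dots,S_K$ of size $n/K$. Let $Z_{-k}$ denote the data outside $S_k$.

**Definition 2.1.** An estimator is *$K$-fold cross-fit* if it has the form

$$T=\frac1n\sum_{k=1}^K\sum_{i\in S_k}G_k(Z_i;Z_{-k}).$$

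The $G_k$ are arbitrary real measurable functions, which may depend on $n$ and on auxiliary randomness.

This class contains $K$-fold AIPW with any learners. For $K=3$ it contains $\hat\tau_{\rm cf}$. Its normalized minimax risk is

$$R_K^\omega(r)=\frac1{\sigma_0^2+\sigma_1^2}\lim_{M\to\infty}\lim_{n\to\infty}\inf_T\sup_{\Theta_r}\mathbb E\min\{n(T-\tau_\omega)^2,M^2\}.$$

The inner limit means $\liminf$ in lower bounds and $\limsup$ in upper bounds, and an equality asserts both. Truncating the loss makes the lower bounds meaningful for estimators that have a limit law but no finite variance.

In $R_K^\omega$ the estimator may use $\beta$. We write $\widetilde R_K^\omega\ge R_K^\omega$ for the risk when it uses neither $\beta$ nor $\gamma$. The subscript $K=\infty$ means that all estimators are allowed. The argument $r=\infty$ denotes the increasing limit as $r\to\infty$. In particular, $\widetilde R_K^1(\infty)$ is the benchmark for a factor such as $f$.

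### 2.1. Background

*Proportional asymptotics.* Yadlowsky [5] compared G-computation with several doubly robust estimators and found that it has smaller variance. Celentano and Wainwright [6] and Chen, Liu and Mukherjee [7] constructed estimators that work beyond the least squares threshold. Closest to our question, McGrath, Mukherjee, Mukherjee and Wang [8] optimize ridge penalties for three estimators of a conditional covariance under two splitting schemes. These works analyze specified procedures, whereas we optimize over all cross-fit estimators.

*The role of splitting.* McGrath and Mukherjee [9] study how splitting and tuning affect rates in smoothness classes. Velez [10] studies the effect of the number of folds on debiased machine learning with consistent nuisance estimates. Liu, Mukherjee and Robins [11] prove that first-order estimators of certain functionals are inadmissible in structure-agnostic models, by reducing their bias. Nachum, Urbanke and Weinberger [12] give lower bounds for cross-validation as an estimator of prediction risk. We know of no earlier exact minimax constant for the class in Definition 2.1.

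## 3. Main Results

Let $t\sim\mathcal N(0,1)$ and set

$$\delta=2\kappa,\qquad \mu=2\,\mathbb E\frac{t}{1+e^{-\gamma t}},\qquad V=\frac2{1-\mu^2},\qquad\varphi(h)=\frac{\delta/r+h}{\delta/r+h+\delta}.$$

Note that $\mu^2\le(\mathbb E|t|)^2<3/4$.

The answer is given by a finite recursion. Put $\eta(0,0)=0$. For integers $i,j\ge0$ with $1\le i+j\le K$, put $\eta(i,j)=\varphi(h(i,j))$, where

$$h(i,j)=\frac iK\,\eta(i-1,j+1)+\frac jK\,\eta(i,j-1)+\frac{K-i-j}K\,\eta(i,j).\tag{2}$$

Solve these equations in increasing order of $2i+j$. Each is at most quadratic. For finite $r$, each has a unique positive solution, because $\varphi$ is bounded, concave and positive at zero.

Define $h_K(r)=h(K,0)$, and let $h_\infty(r)$ be the positive solution of $h=\varphi(h)$. At $r=\infty$, both are defined as limits. In particular, $h_\infty(\infty)=(1-2\kappa)_+$.

**Theorem 3.1 (Exact risk with a known propensity score).** Let $\kappa>0$, $\gamma\ge0$ and $2\le K\le\infty$.

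(a) For $0<r<\infty$,
$$R_K^0(r)=\frac V{h_K(r)},\qquad R_K^1(r)\ge1+\frac{V-1}{h_K(r)}.$$

(b) For $\omega\in\{0,1\}$,
$$R_K^\omega(\infty)=\omega+\frac{V-\omega}{h_K(\infty)}.$$
This is finite if and only if $\kappa<\frac12(1-1/K)$.

For the ATE, cross-fitting therefore multiplies the minimax risk by $h_\infty/h_K$, whatever the value of $\gamma$. To describe this ratio, draw independent uniform letters from $[K]$. Let $W_K$ be the first time that every letter has appeared twice.

**Theorem 3.2 (Size of the loss).** Fix $\kappa>0$ and $r\in(0,\infty]$, with $\kappa<1/2$ if $r=\infty$. Let $q=(1-h_\infty)^2/\delta$, which lies in $(0,1)$ and equals $2\kappa$ when $r=\infty$. For every finite $K\ge2$,

$$\frac{h_\infty}{h_K}-1\ \ge\ \mathbb E\,q^{W_K-1}>0.$$

As $K\to\infty$,

$$\frac{h_\infty}{h_K}-1=\big(1+O(K^{-1})\big)\,\mathbb E\,q^{W_K-1}\asymp\sqrt K\rho^K,$$

where $\rho=\max_{z>0}e^{-(1/q-1)z}\{1-(1+z)e^{-z}\}<1$.

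In observational studies, $\beta$ is unknown. The next result shows that the threshold and the exponential rate persist.

**Theorem 3.3 (Unknown propensity score).** Let $\kappa<1/2$ and $\omega\in\{0,1\}$. Then

$$\widetilde R_\infty^\omega(\infty)=\omega+\frac{V-\omega}{1-2\kappa}.$$

For finite $K\geq 2$, let $\Pi_K=1/h_K(\infty)-1/(1-2\kappa)\in(0,\infty]$. Then

$$(V-\omega)\,\Pi_K\ \le\ \widetilde R_K^\omega(\infty)-\widetilde R_\infty^\omega(\infty)\ \le\ \Big(\sqrt{V^2/2-\omega(V-1)}+\frac{V\mu}{2\sqrt\kappa}\Big)^2\,\Pi_K.$$

The two bounds coincide when $\gamma=0$.

Since the risks increase with $r$, cross-fitting is also strictly suboptimal in this setting for all sufficiently large finite $r$.

We next consider the AIPW score itself,

$$\hat m_1(x)-\hat m_0(x)+\frac{A\{y-\hat m_1(x)\}}{\hat\pi(x)}-\frac{(1-A)\{y-\hat m_0(x)\}}{1-\hat\pi(x)}.$$

The three-split estimator of [1] learns $\hat\pi$ on one fold, learns $\hat m_0,\hat m_1$ on a second, and evaluates the score on the third. It then averages over the six assignments. For estimators $T$, which may depend on $r$, define

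$$\mathsf f(T)=\sup_{r<\infty}\limsup_{n\to\infty}\sup_{\Theta_r}\frac{n\,\mathbb E(T-\tau_1)^2}{\sigma_0^2+\sigma_1^2}.$$

**Theorem 3.4 (AIPW with arbitrary learners).**

(a) Let $T$ be a three-split AIPW estimator. Suppose that, for each $r$, the values of $1/\hat\pi$, $1/(1-\hat\pi)$, $\hat m_0$ and $\hat m_1$ at a fresh covariate have fourth moments bounded uniformly over $\Theta_r$ and large $n$. If $\kappa<1/6$, then
$$\mathsf f(T)\ge V+(V-1)\sqrt{2\kappa/3}\,\operatorname{artanh}\sqrt{6\kappa}.$$
If $\kappa\ge1/6$, then $\mathsf f(T)=\infty$.

(b) Let $T$ be $K$-fold AIPW with the true propensity score and any outcome learners giving square-integrable scores. Then
$$\mathsf f(T)\ge R_\infty^1(\infty)+\frac{2\kappa(V-1)}{K-1}.$$

The upper bounds in Theorem 3.1 also hold for untruncated squared error. Part (b) thus shows that inserting the true propensity score into AIPW cannot give the exponential rate.

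For a numerical example, take $\kappa=0.2$ and $\gamma=0$. Solving (2) gives the following optimal factors for the target $\tau_1$ as $r\to\infty$. They do not require knowledge of the propensity score.

| Class | Optimal factor |
|---|---|
| Two-fold cross-fit estimators | 3.025 |
| Three-fold cross-fit estimators | 2.676 |
| All estimators | 2.667 |

Three folds suffice to come within $0.4\%$ of the optimum. At the same $\kappa$, every three-split AIPW estimator covered by Theorem 3.4(a) has $\mathsf f(T)=\infty$.

## 4. Proof Ideas

We use U-statistics built from chains of inner products $(x_{i_1}^\top x_{i_2})\cdots(x_{i_{d-1}}^\top x_{i_d})$. The folds visited by a chain form a word in the alphabet $[K]$. The correlations of an estimator's error with these statistics define one coefficient for each word.

Three facts constrain the coefficients.

1. Bessel's inequality bounds a weighted sum of their squares by the risk.
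2. Integration by parts shows that each coefficient must equal the average over its one-letter extensions, or else the risk contains a further term proportional to $r$.
3. For a cross-fit estimator, the coefficient vanishes if the word contains every letter at least twice.

The coefficients thus form a flow, with a penalty for leakage, on a tree pruned at the coupon collector's stopping time. Recursion (2) computes its least energy. Conversely, finitely supported flows can be turned into cross-fit estimators. The exponential gain arises because any fold visited at most once can serve as the held-out fold of a chain.

Chain U-statistics come from higher-order influence functions [13] and from Kong and Valiant [14]. The integration by parts extends the van Trees argument [15], and our resampling differences are of Efron–Stein type [16]. The optimization is an instance of Thomson's principle for electrical networks [17]. The time $W_K$ is that of the double Dixie cup problem [18].

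## 5. Discussion

In the settings above, a fixed number of folds always loses efficiency. However, the unavoidable loss can be much smaller than the loss of three-split AIPW.

Our constructions use the linear outcome model and the known covariate distribution. We do not claim that they are doubly robust, and we prove risk bounds for them rather than central limit theorems. When the propensity score is unknown and $\gamma>0$, we have determined the excess risk only up to a constant factor, and only as $r\to\infty$. The exact constant in that case remains open.

## Appendix A. The variational problem

A word $u\in[K]^d$ has length $|u|=d$. It is *complete* if every letter occurs at least twice. For a real array $c$ indexed by nonempty words, put

$$\bar c(u)=\frac1K\sum_{k}c(uk),\qquad\|c\|_d^2=K^{-d}\sum_{|u|=d}c(u)^2,$$

$$\mathcal E_r(c)=\sum_{d\ge2}\delta^{d-1}\|c\|_d^2+r\sum_{d\ge1}\delta^{d-1}\|c-\bar c\|_d^2.$$

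At $r=\infty$, the second term is zero if $c=\bar c$ and infinite otherwise.

Call $c$ *admissible* if $\bar c(\emptyset)=1$ and $c$ vanishes on complete words. For unrestricted estimators (the subscript $\infty$), we keep a fixed finite alphabet for bookkeeping and drop the second condition.

We use the following *compactness property* repeatedly. Suppose that $r_j\to r\in(0,\infty]$ and that $\mathcal E_{r_j}(c_j)$ is bounded. Then each coordinate $c_j(u)$ is bounded, so a subsequence converges pointwise to some $c$. By Fatou's lemma, $\mathcal E_r(c)\le\liminf\mathcal E_{r_j}(c_j)$ along that subsequence.

**Lemma A.1.** For $r\in(0,\infty]$, the minimum of $\mathcal E_r$ over admissible arrays is $1/h_K(r)-1$. When finite, it is attained by an array invariant under permutations of the letters. Moreover, $h_K(\infty)>0$ if and only if $\delta<1-1/K$.

*Proof.* First let $r<\infty$. Compactness gives a minimizer, and convexity allows us to symmetrize it. It then equals one on single letters.

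Give a word the state $(i,j)$ if $i$ letters are absent from it and $j$ letters occur once. For an incomplete nonempty word $u$, define

$$J(u)=\inf\sum_{l\ge0}(\delta/K)^l\sum_{|v|=l}\big\{c(uv)^2+r(c-\bar c)(uv)^2\big\}.$$

The infimum is over arrays on the extensions of $u$ that satisfy $c(u)=1$ and vanish on complete words. It depends only on the state of $u$ and lies in $[1,1+r]$. Put $J=\infty$ on complete words.

Let $h=K^{-1}\sum_k1/J(uk)$. Given $\bar c(u)=z$, Cauchy–Schwarz shows that the least value of $K^{-1}\sum_kc(uk)^2J(uk)$ is $z^2/h$. Hence

$$J(u)=1+\min_z\{r(1-z)^2+\delta z^2/h\}=1/\varphi(h).$$

This is (2) with $\eta=1/J$. The minimum energy is the value of $J-1$ at a single letter, namely $1/h_K-1$. Without the constraint on complete words, $J$ is constant and $h=\varphi(h)$.

This representation shows that $h(i,j)\le h_\infty$ and that both decrease with $r$. The case $r=\infty$ now follows from compactness.

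Finally, $h(0,1)=(1-1/K)\varphi(h(0,1))$, so $h(0,1)\to(1-1/K-\delta)_+$ as $r\to\infty$. If this limit is positive, induction on $2i+j$ shows that all the limits are positive. Otherwise, the same induction shows that each limit solves $h=ah/(h+\delta)$ for some $a\le1-1/K\le\delta$, and hence is zero. ∎

**Proof of Theorem 3.2.** Write $h=h_\infty$ and $\Lambda=\delta/r+\delta+h$. Then $q=\delta/\Lambda^2=\varphi'(h)$, which is less than one by strict concavity.

Appending a uniform letter defines a Markov chain on states, with transition operator $\mathsf P$. Let $W$ be its hitting time of $(0,0)$. Put $e(s)=h-h(s)$ and $\tilde e(s)=h-\eta(s)$. Then $\tilde e(0,0)=h$, and at all other states

$$e=\mathsf P\tilde e,\qquad\tilde e=\frac{qe}{1-e/\Lambda}.\tag{3}$$

Iterating $\tilde e\ge q\mathsf P\tilde e$ gives $e(K,0)\ge h\,\mathbb Eq^{W_K-1}$. This proves the first assertion.

For the reverse bound, let $K$ be large and put $s_1=(0,1)$. The implicit function theorem, applied to the equation for $h(s_1)$, gives $e(s_1)=O(K^{-1})$. Since $\varphi(z)\ge z$ on $[0,h]$, we have $\tilde e\le\mathsf P\tilde e$ away from $(0,0)$. Every trajectory passes through $s_1$ before $(0,0)$. Thus $e(s)=O(K^{-1})$ uniformly in $s$.

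With $q_1=(1+q)/2$, equation (3) now gives $e(s)\le h\,\mathbb E_sq_1^{W-1}$. Given the sequence of states visited, the holding times are independent and geometric. A state with exit probability $a$ has generating function

$$z\mapsto\frac{az}{1-(1-a)z}.$$

From any $s\ne s_1$, the last two exit probabilities are at most $2/K$. Hence $e(s)=O(K^{-2})$ uniformly over these states.

The multiplier of $e$ in (3) is therefore $q(1+O(K^{-2}))$ away from $s_1$, and $q(1+O(K^{-1}))$ at $s_1$. The generating function above has logarithmic derivative at most $1/\{z(1-z)\}$. A trajectory from $(K,0)$ has exactly $2K$ holding times. Iterating (3) yields

$$e(K,0)\le(1+O(K^{-1}))\,h\,\mathbb Eq^{W_K-1}.$$

To evaluate the expectation, let the letters arrive as independent Poisson processes of rate one. Put $a=1/q-1$ and $F(z)=1-(1+z)e^{-z}$. The completion time has distribution function $F^K$. It is also a sum of $W_K$ exponential variables of rate $K$, independent of one another and of $W_K$. Its Laplace transform at $aK$ gives

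$$\mathbb Eq^{W_K}=aK\int_0^\infty\{e^{-az}F(z)\}^K\,dz.$$

The function $(\log F)'=z/(e^z-1-z)$ decreases from $\infty$ to $0$ and has a strictly negative derivative. The integrand thus has a unique nondegenerate maximum. Laplace's method gives the order $\sqrt K\rho^K$. ∎

## Appendix B. Chain statistics and the upper bound

Rotate coordinates so that $\beta$ lies along the first axis. Write $x_i=(t_i,w_i)$ and $\beta^{(a)}=(\theta_a,b_a)$. Then $w_i\sim\mathcal N(0,I_{p-1})$ is independent of $t_i$, $A_i$ and the errors.

### B.1. Second moments

For a word $u$ of length $d$, let $\langle F\rangle_u$ be the average of a kernel $F$ over distinct observations $i_1\in S_{u_1},\dots,i_d\in S_{u_d}$. Inside a kernel, the subscript $j$ refers to its $j$th argument.

A kernel is *degenerate* if it has mean zero in each argument when the others are fixed. Degenerate kernels evaluated on different index sets are orthogonal. Counting pairs of tuples gives

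$$\mathbb E\langle F\rangle_u^2\le\begin{cases}Cn^{-d}\,\mathbb EF^2&\text{if $F$ is degenerate},\\ Cn^{1-d}\,\mathbb EF^2&\text{if $F$ has mean zero in all but one argument}.\end{cases}\tag{4}$$

We bound kernels by Hölder's inequality. In every $L^s$ with $s<\infty$, an inner product $w_i^\top w_j$ is $O(\sqrt p)$ if $i\ne j$, and $O(p)$ if $i=j$. The same holds for the $x_i$.

Put $\Gamma_d=\prod_{j<d}w_j^\top w_{j+1}$.

**Lemma B.1.** Let $F,F'$ be degenerate kernels of order $d$ that equal $\Omega\Gamma_d\ell$ and $\Omega'\Gamma_d\ell'$ up to $L^2$ errors $o(p^{(d-1)/2})$. Here $\Omega,\Omega'$ are fixed polynomials in $(t_j,A_j)_{j\le d}$.

(a) Suppose each of $\ell,\ell'$ has the form $\epsilon_d^{(a)}$ or $w_d^\top b$, with $\|b\|$ bounded. Then, uniformly in these vectors,
$$n\,\mathbb E\langle F\rangle_u\langle F'\rangle_{u'}=\mathbf 1\{u=u'\}K^d\kappa^{d-1}\,\mathbb E[\Omega\Omega']\,\mathbb E[\ell\ell']+o(1).$$

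(b) If $\ell=1$, then
$$n\,\mathbb E\Big(K^{-d}\sum_{|u|=d}c(u)\langle F\rangle_u\Big)^2\le2\kappa^{d-1}\mathbb E[\Omega^2]\,\|c\|_d^2+o(1).$$

*Proof.* Only pairs of tuples with the same index set contribute. They form a fraction $O(n^{-d})$ of all pairs, so the remainders are negligible.

Apply Wick's formula to the $w$'s in the leading terms. A pairing joins the $2(d-1)$ inner products into loops, each contributing $p-1$. If the end factors are $w^\top b$ and $w^\top b'$, there is also one open strand, contributing $b^\top b'$.

Each loop uses at least two inner products. A contribution of order $p^{d-1}$ therefore requires the two chains to have the same edges, and it comes from a single pairing. The tuples must then be identical or reversed. In (a), the end factors must also share an index, which leaves only identical tuples. In (b), Cauchy–Schwarz bounds the reversed contribution by the identical one. Finally, each word has $(1+o(1))(n/K)^d$ tuples. ∎

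Fix an arm $a$ and suppress it from the notation $\alpha,\theta,b,\epsilon,\sigma$. Define

$$D=2\cdot\mathbf 1\{A=a\},\quad\nu=\mathbb E[Dx],\quad\zeta=V/2,\quad\psi=\zeta D(1-\nu^\top x),\quad g=\psi-\omega.$$

Then $\nu=(\pm\mu,0,\dots,0)$ and $D^2=2D$. The symmetry $\pi(x)+\pi(-x)=1$, also used in [5], gives $\mathbb ED=1$ and $\mathbb E[Dxx^\top]=I$. Consequently,

$$\mathbb E\psi=1,\qquad\mathbb E[\psi x]=0,\qquad\mathbb E\psi^2=V,\qquad\mathbb Eg^2=V-\omega.$$

Put $H=I-Dww^\top$. For $|u|=d$, define the row vector $Q_u$ and the scalar $P_u[y]$ by

$$Q_u=\langle-g_1w_1^\top H_2\cdots H_d\rangle_u\quad(d\ge1),$$

$$P_u[y]=\langle-g_1w_1^\top H_2\cdots H_{d-1}D_dw_dy_d\rangle_u\quad(d\ge2).$$

Other responses may be substituted for $y$. If $u^-$ denotes $u$ without its last letter, then

$$P_u[w^\top b]=(Q_{u^-}-Q_u)b.\tag{5}$$

The kernels of $P_u[\epsilon]$ and $Q_ub$ are degenerate. Expanding the $H$'s shows that Lemma B.1 applies with $\Omega=\pm g_1D_2\cdots D_d$. Within an arm, these statistics and $\mathbb E_n[\psi\epsilon]$ are therefore asymptotically orthogonal on the $\sqrt n$ scale, and

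$$n\mathbb EP_u[\epsilon]^2\to(V-\omega)\sigma^2K^d\delta^{d-1},\qquad n\mathbb E(Q_ub)^2=\{(V-\omega)K^d\delta^{d-1}+o(1)\}\|b\|^2.\tag{6}$$

Across arms they are also asymptotically orthogonal, with one exception. The length-one statistics $Q_kb$ have a covariance proportional to $\omega\,b_0^\top b_1$, because $\mathbb E[g^{(0)}g^{(1)}]=-\omega$.

### B.2. Upper bounds in Theorem 3.1

Let $c$ be admissible and finitely supported, with $c(k)=1$ for all letters. For each word $u$ in its support, choose a letter $k(u)$ that occurs at most once in $u$. In the unrestricted case, choose $k(u)$ arbitrarily.

Let $\tilde\alpha_k$ and $\tilde\theta_k$ be the averages of $\psi y$ and $\zeta D(t-\nu_1)y$ outside $S_k$. They are unbiased for $\alpha$ and $\theta$. Their errors are $O(n^{-1/2})$ in every $L^s$, uniformly on $\Theta_r$. Put $y^k=y-\tilde\alpha_k-\tilde\theta_kt$, and define

$$T_a=\frac1K\sum_k\langle\tilde\alpha_k+\omega\tilde\theta_kt+\psi y^k\rangle_k+\sum_{|u|\ge2}K^{-|u|}c(u)P_u[y^{k(u)}].$$

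Given the data outside its assigned fold, each term is a constant or an average of functions of one observation in that fold. Hence $T=T_1-T_0$ is cross-fit when the word constraint is imposed.

By (5),

$$\begin{aligned}T_a-\alpha-\omega\mathbb E_n[x]^\top\beta^{(a)}={}&\mathbb E_n[\psi\epsilon]+\sum_{|u|\ge2}K^{-|u|}c(u)P_u[\epsilon]\\&+\sum_{|u|\ge1}K^{-|u|}(\bar c-c)(u)\,Q_ub+\text{remainder}.\end{aligned}$$

The remainder is a finite sum of pilot errors multiplied by $\langle\psi-1\rangle_k$, $\langle gt\rangle_k$, $P_u[1]$ or $P_u[t]$. By (4), these multipliers are $O(n^{-1/2})$ in $L^2$. Their $L^4$ norms grow at most polynomially. Splitting according to whether the pilot error exceeds $n^{-1/4}$ shows that the remainder is $o(n^{-1/2})$ in $L^2$.

Suppose that $\omega=0$, or that $\bar c(k)=1$ for every letter. The covariance between arms then vanishes asymptotically, and (6) gives

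$$\limsup_n\sup_{\Theta_r}n\mathbb E(T-\tau_\omega)^2\le(\sigma_0^2+\sigma_1^2)\{V+(V-\omega)\mathcal E_r(c)\}.$$

Truncating an array of finite energy after length $L\geq2$ increases $\mathcal E_r$ by at most $r\delta^{L-1}\|c\|_L^2$. This tends to zero as $L\to\infty$. For part (a), truncate the symmetric minimizer of $\mathcal E_r$. For part (b), truncate the symmetric minimizer of $\mathcal E_\infty$, which has $\bar c(k)=1$. Lemma A.1 gives the stated upper bounds. ∎

## Appendix C. The lower bound

Fix $\beta$ and $r'<r$. Give the outcome parameters independent priors

$$\alpha^{(a)},\theta_a\sim\mathcal N(0,n^{-1/2}),\qquad b_a\sim\mathcal N\Big(0,\frac{r'\sigma_a^2}{p-1}I\Big).$$

The prior probability of $\Theta_r^c$ is at most $Ce^{-\sqrt n/C}$. Expectations in this appendix include the prior.

For an estimator $T$, put $X=\sqrt n(T-\tau_\omega)$. Let $\xi$ be $X$ clipped to $[-M,M]$, where $M$ may depend on $n$. For single letters, define $P_k[\epsilon]=\langle gD\epsilon/2\rangle_k$.

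**Proposition C.1.** Suppose that $\mathbb E\xi^2$ is bounded. Pass to a subsequence along which $\mathbb P(|X|<M)\to\varpi$ and all the limits

$$c_a(u)=\lim\frac{(2a-1)\sqrt n\,\mathbb E\big[\xi P_u[\epsilon]\big]}{(V-\omega)\sigma_a^2\delta^{|u|-1}}$$

exist, where $P_u$ is formed in arm $a$. Then $\bar c_a(\emptyset)=\varpi$, and

$$\liminf\mathbb E\xi^2\ge\sum_a\sigma_a^2\{V\varpi^2+(V-\omega)\mathcal E_{r'}(c_a)\}.\tag{7}$$

*Proof.* We treat arm one. For arm zero, replace $\xi$ by $-\xi$.

Given the data, the parameters have a Gaussian posterior, and $\xi$ is a bounded Lipschitz function of them. Integration by parts in $\alpha$ and $\theta$ gives

$$\sqrt n\,\mathbb E\big[\xi\,\mathbb E_n[D\epsilon]\big]\to2\sigma^2\varpi,\qquad\sqrt n\,\mathbb E\big[\xi\,\mathbb E_n[Dt\epsilon]\big]\to0.$$

Here we used that $\mathbb E|\xi\alpha|$, $\mathbb E|\xi\theta|$ and $\mathbb E|\mathbb E_nt|$ tend to zero. It follows that

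$$\sqrt n\,\mathbb E\big[\xi\,\mathbb E_n[\psi\epsilon]\big]\to V\sigma^2\varpi.\tag{8}$$

Since $gD/2=\psi-\omega D/2$, we also obtain $\bar c_a(\emptyset)=\varpi$.

Next integrate by parts in $b$, in the direction $Q_u^\top$, which depends only on the data. This gives

$$\sqrt n\,\mathbb E\big[\xi Q_u\mathbb E_n[Dw\epsilon]\big]-\frac{2(p-1)}{nr'}\sqrt n\,\mathbb E[\xi Q_ub]=2\sigma^2\omega\,\mathbb E\big[\mathbf 1\{|X|<M\}Q_u\mathbb E_nw\big].\tag{9}$$

Let $d=|u|$. We expand the sample averages in (9) according to whether their index already occurs in the tuple defining $Q_u$. We need the bound

$$\mathbb E(g_1w_1^\top H_2\cdots H_dw_j)^2=O(p^d),\qquad j<d.\tag{10}$$

To verify it, expand the $H$'s. A resulting term either has at most $d$ inner products of distinct vectors, or has one squared norm and at most $d-2$ such inner products.

Consider $Q_u\mathbb E_n[Dw\epsilon]$.

- New indices contribute $\sum_k(K^{-1}+O(n^{-1}))P_{uk}[\epsilon]$.
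- Repeating the $j$th index, for $j<d$, gives a degenerate kernel with a prefactor $1/n$. By (4) and (10), its contribution is $O(n^{-1})$ in $L^2$.
- Repeating the last index gives $-\delta P_u[\epsilon]+o_{L^2}(n^{-1/2})$. For $d\ge2$, use $HDw=(1-2\|w\|^2)Dw$, the concentration of $\|w\|^2/n$ at $\kappa$, and (4). For $d=1$, the kernel is $-\|w\|^2gD\epsilon/n$, and the same argument applies.

Therefore

$$Q_u\mathbb E_n[Dw\epsilon]=\frac1K\sum_kP_{uk}[\epsilon]-\delta P_u[\epsilon]+o_{L^2}(n^{-1/2}).$$

The right side of (9) vanishes for $\omega=0$. For $\omega=1$, it tends to zero because $\mathbb E(Q_u\mathbb E_nw)^2=O(1/n)$. This last bound follows from (4), using the same three cases.

- A new index gives a degenerate kernel of order $d+1$ with second moment $O(p^d)$.
- A repeated index $j<d$ gives a kernel with mean zero in every other argument. It has a prefactor $1/n$ and satisfies (10).
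- A repeated last index gives a prefactor $1/n$ and a kernel with second moment $O(p^{d+1})$. This kernel is degenerate: it is odd in $w_d$ if $d\ge2$, and $\mathbb Eg=0$ covers $d=1$.

Substituting in (9), we find that

$$\sqrt n\,\mathbb E[\xi Q_ub]\to(V-\omega)r'\sigma^2\delta^{d-1}(\bar c_a-c_a)(u).\tag{11}$$

Apply Bessel's inequality to finitely many of the statistics $\sqrt n\,\mathbb E_n[\psi\epsilon]$, $\sqrt nP_u[\epsilon]$ with $|u|\ge2$, and $\sqrt nQ_ub$, from both arms. They are asymptotically orthogonal under the prior, since $b_0,b_1$ are independent and centered. Insert (6), (8) and (11), and let the finite family increase. This proves (7). ∎

The next lemma is the only step of the lower bound that uses cross-fitting.

**Lemma C.2.** If $T$ is cross-fit and $u$ is complete, then

$$\big|\mathbb E[\xi P_u[\epsilon]]\big|\le16^KM\,\mathbb P(|X|\ge M)^{1/2}\,\|P_u[\epsilon]\|_{L^2}.$$

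*Proof.* Color the indices independently red or blue with equal probabilities. This divides the folds into $2K$ blocks. Let $P^*$ be the part of the sum defining $P_u[\epsilon]$ whose tuples meet every block.

All tuples have the same probability of being retained. Since $u$ is complete, this probability is at least $2^{-K}$. It therefore suffices to prove the bound for $P^*$, for each coloring, with $8^K$ in place of $16^K$. Orthogonality of different index sets gives $\|P^*\|_{L^2}\le\|P_u[\epsilon]\|_{L^2}$.

Draw an independent copy of the sample, keeping the parameters and auxiliary randomness fixed. For a set $I$ of blocks, let $\xi^I$ be computed with those blocks replaced by their copies. Put $\nabla\xi=\sum_I(-1)^{|I|}\xi^I$.

Degeneracy gives $\mathbb E[\xi^IP^*]=0$ for $I\ne\emptyset$. Hence $\mathbb E[\xi P^*]=\mathbb E[(\nabla\xi)P^*]$.

Every summand of $T$ ignores one block of its held-out fold. Every summand of $\tau_\omega$ also ignores a block. Thus $\nabla X=0$ identically. It follows that $\nabla\xi=0$ unless one of the $4^K$ copies of $X$ is clipped. Since $|\nabla\xi|\le4^KM$,

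$$\|\nabla\xi\|_{L^2}\le8^KM\,\mathbb P(|X|\ge M)^{1/2}.$$

Cauchy–Schwarz completes the proof. ∎

**Lower bounds in Theorem 3.1.** Let $R=(\sigma_0^2+\sigma_1^2)R_K^\omega(r)$, with the $\liminf$ convention. We may assume that $R<\infty$.

For each integer $J\geq1$, choose estimators along a subsequence whose prior risk satisfies $\mathbb E\min(X^2,4^{2J})\le R+o(1)$. We have

$$\sum_{j=J+1}^{2J}4^j\mathbf 1\{|X|\ge2^j\}\le\tfrac43\min(X^2,4^{2J}).$$

Hence some level $M=2^j$, with $J<j\le 2J$, satisfies $M^2\mathbb P(|X|\ge M)\le2(R+1)/J$.

Apply Proposition C.1 at this level. The right side of (7) is at most $R$. As $J\to\infty$, we have $\varpi\to1$. By Lemma C.2, we also have $c_a(u)\to0$ for each complete word. Compactness gives admissible limiting arrays, so Lemma A.1 yields

$$R_K^\omega(r)\ge V+(V-\omega)\{1/h_K(r')-1\}.$$

Let $r'\uparrow r$, and for part (b) let $r\to\infty$. For unrestricted estimators, omit Lemma C.2. Together with Appendix B and the threshold in Lemma A.1, this proves Theorem 3.1. ∎

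## Appendix D. Proof of Theorem 3.3

The lower bounds follow from Theorem 3.1. For the upper bound with finite $K$, we may assume that $\delta<1-1/K$. Let $c$ be the symmetric minimizer of $\mathcal E_\infty$, and put $c'(u)=K^{-1}\sum_kc(ku)$.

Both $c$ and $c'$ equal one on single letters and average to one at each length. Jensen's inequality and Lemma A.1 give

$$\|c'-1\|_d\le\|c-1\|_{d+1},\qquad\sum_{d\ge2}\delta^{d-1}\|c-1\|_d^2=\Pi_K.\tag{12}$$

**The estimator.** Fix an arm and a depth $L\ge3$. Put $\widetilde H=I_p-Dxx^\top$, which has mean zero for every $\beta$. For $z\in\mathbb R$, define $\widetilde P_k^z[y]=z\langle Dy\rangle_k$ and, for $d\ge2$,

$$\widetilde P_u^z[y]=\langle-(zD_1-\omega)x_1^\top\widetilde H_2\cdots\widetilde H_{d-1}D_dx_dy_d\rangle_u.$$

Assign words to folds as in Appendix B, with the following choices. Assign the word $(k)$, and the words $(j,k)$ with $j\ne k$, to fold $k$. Assign $(k,k)$ to fold $k+1$ modulo $K$. Set

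$$\mathcal L_k^z=\sum_{|u|\le L,\ k(u)=k}K^{-|u|}c(u)\widetilde P_u^z.$$

By symmetry, the length-one coefficients in $\mathcal L_k^z$ sum to $1/K$, and so do the length-two coefficients.

For pilots we use moment estimators of the kind studied in [7], computed outside $S_k$. Let $\tilde\mu_k^2$ be the U-statistic with kernel $D_1D_2x_1^\top x_2$, clipped to $[0,3/4]$. Put $\tilde\zeta_k=(1-\tilde\mu_k^2)^{-1}$. Let $\tilde\alpha_k$ be $\tilde\zeta_k$ times the U-statistic with kernel $D_1y_1-D_1D_2x_1^\top x_2y_2$. The two kernels have means $\mu^2$ and $\alpha(1-\mu^2)$. Define

$$T_a=\sum_k\big\{\tilde\alpha_k/K+\mathcal L_k^{\tilde\zeta_k}[y-\tilde\alpha_k]\big\}.$$

Then $T_1-T_0$ is cross-fit and uses neither $\beta$ nor $\gamma$.

**Removing the pilots.** For fixed $z$, each chain applied to $1$ or to $x^\top\beta^{(a)}+\epsilon$ has variance $O(1/n)$. To see this, center its two end factors, whose means have bounded norm. The resulting nonconstant kernels are degenerate, and a kernel of order $d'$ has second moment $O(p^{d'-1})$. Now apply (4). The same argument shows that both pilots are $\sqrt n$-consistent.

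Chains of length at least three have mean zero. The choice of assignments gives

$$\mathbb E\mathcal L_k^z[1]=z(1-\mu^2)/K,\qquad\mathbb E\mathcal L_k^z[x^\top\beta^{(a)}+\epsilon]=0.$$

Put $\mathcal L=\sum_k\mathcal L_k^\zeta$. Since $\mathcal L_k^z$ is affine in $z$, we obtain, uniformly on $\Theta_r$,

$$T_a=\alpha+\mathcal L[x^\top\beta^{(a)}]+\mathcal L[\epsilon]+O_P(n^{-1}).$$

**The signal term.** Because $c=\bar c$, the analogue of (5) telescopes:

$$\mathcal L[x^\top\beta^{(a)}]-\omega\mathbb E_n[x]^\top\beta^{(a)}=K^{-L}\sum_{|u|=L}c(u)\langle(\zeta D_1-\omega)x_1^\top\widetilde H_2\cdots\widetilde H_L\beta^{(a)}\rangle_u.$$

Center the first factor at $\zeta\nu$. This gives degenerate chains of length $L$ with coefficients $c$, and of length $L-1$ with coefficients $c'$. Write their last factor as $\theta t_d+w_d^\top b$ and apply both parts of Lemma B.1. The limiting second moment, multiplied by $n$, is at most $Cr\delta^{L-1}\|c\|_L^2$, where $C$ does not depend on $L$. This tends to zero as $L\to\infty$.

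**The noise term.** Center the first factor of each chain in $\mathcal L[\epsilon]$, and collect kernels by order. The first-order term is $\mathbb E_n[\psi\epsilon]$.

For $2\le d<L$, the word $u$ has weight $K^{-d}$ and a degenerate kernel. Its leading term is $\pm g_u(Z_1)D_2\cdots D_d\Gamma_d\epsilon_d$, where

$$g_u=c(u)(\zeta D-\omega)-c'(u)\zeta D\nu^\top x.$$

Here we used $\nu^\top\widetilde H=\nu^\top-D(\nu^\top x)x^\top$. The terms of order $L$ contribute at most $C\delta^{L-1}\|c\|_L^2$ to the normalized variance.

The average of $g_u$ over words of length $d$ is $g$. Put

$$a_1^2=\mathbb E(\zeta D-\omega)^2=V^2/2-\omega(V-1),\qquad a_2^2=\mathbb E(\zeta D\nu^\top x)^2=V^2\mu^2/2.$$

By (12),

$$K^{-d}\sum_{|u|=d}\mathbb Eg_u^2\le V-\omega+\big(a_1\|c-1\|_d+a_2\|c-1\|_{d+1}\big)^2.$$

Sum with weights $\delta^{d-1}$, using Lemma B.1 and Minkowski's inequality. This gives

$$\limsup_{L\to\infty}\limsup_{n\to\infty}\frac{n\mathbb E\mathcal L[\epsilon]^2}{\sigma^2}\le V+\frac{(V-\omega)\delta}{1-\delta}+\Big(a_1+\frac{a_2}{\sqrt\delta}\Big)^2\Pi_K.$$

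The noise terms of the two arms are orthogonal, and the $O_P(n^{-1})$ remainder does not affect the truncated risk. This proves the cross-fit upper bound.

For unrestricted estimators, repeat the construction with $c\equiv1$, assigning complete words arbitrarily. This array has finite energy for $\delta<1$, and the last term above is then absent. ∎

## Appendix E. Proof of Theorem 3.4

Take $\omega=1$ and assume that $\mathsf f(T)<\infty$.

**A counting bound.** Apply Proposition C.1 with $M=n^{\log n}$. The prior mass outside $\Theta_r$ contributes $o(1)$ to $\mathbb E\xi^2$, and $\varpi=1$.

In the definition of $c_a(u)$, we may replace $\xi$ by $X\mathbf 1_{\Theta_r}$. Indeed, $\|X\mathbf 1_{\Theta_r}\|_{L^2}$ is bounded, $\mathbb P(\Theta_r,|X|\ge M)=O(M^{-2})$, and $\|P_u[\epsilon]\|_{L^4}$ grows at most polynomially. Hölder's inequality shows that the replacement changes the correlation by $o(1)$. Thus $c_a(u)=0$ whenever

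$$\sup_{\Theta_r}n\,\big|\mathbb E[(T-\tau_1)P_u[\epsilon]]\big|\to0.\tag{13}$$

Suppose that, for every $r$, (13) holds outside a fixed set of $N_d$ words of each length $d\ge2$. Let $r'$ and $r$ tend to infinity. Compactness gives arrays with $c_a=\bar c_a$, which therefore average to one at every length. By Cauchy–Schwarz, $\|c_a\|_d^2\ge K^d/N_d$. Hence

$$\mathsf f(T)\ge V+(V-1)\sum_{d\ge2}\frac{\delta^{d-1}K^d}{N_d}.\tag{14}$$

**Part (b).** With the true propensity score, each summand of $T-\tau_1$ in fold $l$ has mean zero given $Z_{-l}$. It is therefore orthogonal to $P_{(k,k)}[\epsilon]$ if $l\ne k$. If $l=k$, it involves only one observation of that fold, so orthogonality follows from degeneracy. Use (14) with $N_2=K^2-K$ and $N_d=K^d$ for $d\geq3$.

**Part (a).** The estimator is a finite linear combination of averages, over $i\in S_l$, of products

$$F(Z_i;S_j)\,G(Z_i;S_k),\qquad\{j,k,l\}=\{1,2,3\}.$$

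Both factors have bounded fourth moments. Any auxiliary randomness is held fixed in the conditional expectations below.

Let $P_u^\circ$ be $P_u[\epsilon]$ with each $H$ replaced by $H^\circ=D(I-ww^\top)$. Its kernel is degenerate and has the same leading term. By (4), the two statistics differ by $o(n^{-1/2})$ in $L^2$, so it suffices to verify (13) for $P_u^\circ$. Also, $\tau_1$ is orthogonal to $P_u^\circ$.

Let $d=|u|\ge 2$, and let $e$ count the adjacent pairs in $u$ consisting of $j$ and $k$. We claim that

$$|\mathbb E[FGP_u^\circ]|\le\begin{cases}Cn^{-(1+e)/2}&\text{if $l$ is absent from $u$},\\ Cn^{-1-e/2}&\text{if $l$ occurs once},\\0&\text{if $l$ occurs at least twice}.\end{cases}\tag{15}$$

The last case follows from degeneracy. In the second case, degeneracy leaves only tuples containing the index $i$, which contributes a factor $3/n$.

To prove the first two bounds, condition on $S_l$. Each vertex factor $\Phi\in\{gw,H^\circ,Dw\epsilon\}$ satisfies

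$$\mathbb E(U\cdot\Phi)^2\le C\|U\|_F^2$$

for every deterministic array $U$ of the same shape. By independence, tensor products of vertex factors satisfy the same bound.

Let $\Phi_j$ be the average, over distinct indices, of the tensor product of the $d_j$ vertex factors in fold $j$. By (4), $\mathbb E(U\cdot\Phi_j)^2\le Cn^{-d_j}\|U\|_F^2$. Duality gives

$$\|\mathbb E[F\Phi_j\mid S_l]\|_F\le Cn^{-d_j/2}\,\mathbb E[F^2\mid S_l]^{1/2}.$$

The same bound holds for $G$ and fold $k$.

The required conditional expectation is a bilinear form in these two tensors, obtained by contracting along the edges of the chain. Its operator norm is at most the product of the following factors:

- one for each edge between $j$ and $k$;
- $\sqrt p$ for each edge within $j$ or within $k$;
- the Frobenius norm of the vertex factor in fold $l$, if there is one.

In $L^2$, the last factor is $O(\sqrt p)$ for an end vertex and $O(p)$ for an interior vertex. The product is therefore $O(p^{(d-1-e)/2})$ in $L^2$. Since $d_j+d_k$ equals $d$ in the first case and $d-1$ in the second, Hölder's inequality proves (15).

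Thus (13) holds unless, for some choice of $l$, either $l$ is absent and $e\le1$, or $l$ occurs once and $e=0$. Such a word has at most two runs of equal letters, or three runs with a middle run of length one. The number of these words is

$$N_d=3+6(d-1)+12(d-2)=9(2d-3).$$

Substituting in (14) gives

$$\mathsf f(T)\ge V+(V-1)\,\delta\sum_{j\ge0}\frac{(3\delta)^j}{2j+1}.$$

This is the stated bound for $\kappa<1/6$. For $\kappa\ge1/6$ the series diverges, which contradicts $\mathsf f(T)<\infty$. ∎
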